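\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\begin{center}
{\Large\bf Uniform linear convergence of two nonmonotone\\[2pt] multiobjective memory gradient algorithms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract} In this paper, we ask how the local rate of the max-type and average-type nonmonotone multiobjective memory gradient algorithms depends on the window length $M$ and the averaging weight $\eta$ when the first trial step is too long to be stable. For one objective the convergence factor tends to $1$ as $M\to\infty$ or $\eta\to1$. For objectives with different curvatures we prove, under explicit second-order conditions, that it stays below a constant $r<1$ for all $M\le\infty$ and all $\eta\le1$. A long window changes the limit instead: the total gain of one objective is exponentially small in $M$.
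\end{quote}

\section{Introduction}

In a multiobjective optimization problem (in short, MOP), several functions compete and one looks for a Pareto optimal point. Descent methods do this without weights chosen in advance. The basic one is the steepest descent method \cite{FS}. Conjugate gradient methods \cite{LP} add a multiple of the last direction to the steepest descent direction. The memory gradient method of Chen, Yang and Zhao \cite{CYZ}, which extends the scalar method of \cite{NY}, adds a combination of the last $N$ directions.

A nonmonotone line search compares a trial value with a reference value. In the max-type rule \cite{GLL} this is the largest of the last $M+1$ function values. In the average-type rule \cite{ZH} it is a mean of all past values, discounted by a factor $\eta\in[0,1]$. Both rules were studied for (MOP) in \cite{MFY}. Peng, Zhang and Yao \cite{PZY} combined them with the direction of \cite{CYZ} and considered the subsequential convergence of the two resulting nonmonotone multiobjective memory gradient (in short, NMMG) algorithms. They give no rate. Their second algorithm admits the plain running average $\eta=1$, but its convergence proof uses weights bounded away from $1$.

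For one objective, linear rates are known for the max-type rule \cite{Dai,QTPQ} and for the average-type rule with $\eta<1$ \cite{ZH}. These bounds deteriorate as $M\to\infty$ or $\eta\to1$. For (MOP), linear convergence of a nonmonotone projected gradient method is proved in \cite{ZY}, and complexity bounds covering $\eta<1$ are given in \cite{PG}. If the first trial step is stable, the iteration contracts locally whatever the reference value is. For an unstable trial step we know of no linear rate that is independent of $M$ or $\eta$.

This leads to the question of the present paper: \emph{must a long memory in the line search slow the NMMG algorithms down?} The answer depends on whether the objectives have the same curvature. Near a nondegenerate Pareto point we prove the following.
\begin{itemize}
\item If the curvatures differ in a suitable sense, the max-type algorithm converges linearly with a factor $r<1$ independent of $M$ (Theorem \ref{tmax}). With two or more objectives, the hypothesis holds for almost all Hessians for which only one direction is unstable, and for almost all Hessians for which one backtracking step suffices.
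\item Under stronger open conditions, the same is true for the average-type algorithm for all $\eta\in[0,1]$. It is even true for $M=\infty$, where each trial point is compared only with the starting point (Theorem \ref{tave}).
\item Under those conditions, and for a cone of initial directions, the max-type algorithm leaves one objective within $O(r^M)$ of its initial value (Theorem \ref{tsel}).
\item If the curvatures are equal, in particular for the scalar gradient method, there is no uniform rate. When one backtracking step suffices, we find the exact max-type factor. It is determined by a rational approximation with denominator at most $M+1$ (Theorem \ref{teq}).
\end{itemize}

The reason is a drift. Near a nondegenerate Pareto point a step changes all objectives equally to first order, so their differences change only through their curvatures. An oscillation therefore pushes a strongly curved objective steadily towards its reference value, and uses up the slack that permitted the oscillation. Unequal curvatures are usually regarded as a cause of slow convergence \cite{CTY}; here they prevent it. Related second-order drifts stabilize scalar gradient descent on scale-invariant functions \cite{ALL} and at the edge of stability \cite{DNL}. For scalar nonmonotone searches with large steps, see \cite{GFB}. Our use of invariant measures to bound a rate is a standard device of ergodic optimization \cite{Jen}.

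Section 2 collects definitions and preliminary facts. Section 3 states the two algorithms and describes them near a Pareto point. The four theorems are proved in Section 4, and Section 5 concludes.

\section{Preliminaries}

Let $\Xi_m=\{1,\dots,m\}$ and let $\|\cdot\|$ be the Euclidean norm. Inequalities between vectors are componentwise. We consider
\[
\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^\top,
\]
where each $F_i$ is twice continuously differentiable. The Jacobian is $JF(x)$, with the norm $\|JF(x)\|=\max_i\|\nabla F_i(x)\|$. Put
\[
\psi(x,d)=\max_{i\in\Xi_m}\langle\nabla F_i(x),d\rangle,\qquad
v(x)=\mathop{\arg\min}_{d\in\mathbb R^n}\ \psi(x,d)+\tfrac12\|d\|^2 .
\]
By duality, $-v(x)$ is the element of least norm in the convex hull of the gradients \cite{FS}. Hence
\begin{equation}\label{psi}
\psi(x,v(x))=-\|v(x)\|^2,\qquad \psi(x,d)\ge-\|v(x)\|\,\|d\|.
\end{equation}

\begin{definition}
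A point $\bar x$ is \emph{Pareto critical} if $v(\bar x)=0$. It is a \emph{strict local Pareto optimum} if no other point $x$ of some neighbourhood satisfies $F(x)\le F(\bar x)$.
\end{definition}

\begin{definition}
Let $T=\ker JF(\bar x)\neq\{0\}$, let $P$ be the orthogonal projector onto $T$, and let $H_i=P\nabla^2F_i(\bar x)|_T$. We call $\bar x$ a \emph{nondegenerate Pareto point} if the gradients $\nabla F_i(\bar x)$ are affinely independent and there are $\lambda_i>0$ with sum $1$ such that
\[
\sum_i\lambda_i\nabla F_i(\bar x)=0\qquad\text{and}\qquad H:=\sum_i\lambda_iH_i\ \text{ is positive definite.}
\]
\end{definition}

For $m=1$ this is a local minimizer with positive definite Hessian. The following facts are standard, and we include the proofs.

\begin{proposition}\label{pnd}
Let $\bar x$ be a nondegenerate Pareto point.

(i) Near $\bar x$, the map $v$ is $C^1$ and $\langle\nabla F_i(x),v(x)\rangle=-\|v(x)\|^2$ for all $i$. Moreover, $\|v(x)-Pv(x)\|=o(\|v(x)\|)$ as $x\to\bar x$, and $P\,Dv(\bar x)y=-Hy$ for $y\in T$.

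(ii) Every Pareto critical point near $\bar x$ is nondegenerate, and its data $T,\lambda_i,H_i$ depend continuously on the point.

(iii) $\bar x$ is a strict local Pareto optimum.
\end{proposition}

\begin{proof}
By affine independence, the element of least norm in the affine hull of the gradients is $\sum_i\lambda_i(x)\nabla F_i(x)$, with $C^1$ weights and $\lambda_i(\bar x)=\lambda_i>0$. Near $\bar x$ it lies in the convex hull, so it equals $-v(x)$. It is orthogonal to the differences of the gradients. The orthogonal complement of these differences depends continuously on $x$, and it equals $\ker JF(x)$ at critical points. This gives (ii) and all of (i) except the last formula. That formula follows by differentiating, since $P\nabla F_i(\bar x)=0$.

For (iii), suppose that $z_j\to\bar x$, $F(z_j)\le F(\bar x)$ and $(z_j-\bar x)/\|z_j-\bar x\|\to u$. Then $JF(\bar x)u\le0$, so $u\in T$ because all $\lambda_i$ are positive. Taylor's formula for $\sum_i\lambda_iF_i$ gives $\langle Hu,u\rangle\le0$, a contradiction.
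\end{proof}

\begin{proposition}\label{perg}
Let $\sigma$ be a continuous self-map of a compact metric space $X$, let $z\in X$, and let $h_0,\dots,h_s$ be continuous functions on $X$. Then $\{\sigma^kz\}$ has a cluster point $\hat z$ with the following properties. The point $\hat z$ is a cluster point of $\{\sigma^k\hat z\}$, the averages of each $h_j$ along $\{\sigma^k\hat z\}$ converge, and
\[
\lim_{k\to\infty}\frac1k\sum_{l<k}h_0(\sigma^l\hat z)\ \ge\ \limsup_{k\to\infty}\frac1k\sum_{l<k}h_0(\sigma^lz).
\]
\end{proposition}

\begin{proof}
Take a weak limit $\pi$ of the empirical measures of $\{\sigma^kz\}$ along a subsequence realizing the upper limit. It is invariant, it is supported on the cluster points, and $\int h_0\,d\pi$ equals the right side. By the theorems of Poincar\'e and Birkhoff \cite{Wal}, $\pi$-almost every point is recurrent and has convergent averages, and the limit of the averages of $h_0$ has integral $\int h_0\,d\pi$. So this limit is at least $\int h_0\,d\pi$ on a set of positive measure.
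\end{proof}

\section{Nonmonotone multiobjective memory gradient algorithms}

Write $v_k=v(x_k)$ and $N_k=\min\{k,N\}$. For $\gamma_k>0$, the direction of \cite{CYZ,PZY} is
\begin{equation}\label{dir}
d_k=\gamma_kv_k+\sum_{j=1}^{N_k}\beta_{kj}d_{k-j},\qquad
\beta_{kj}=\frac{\|v_k\|^2}{N_k\phi_{kj}},
\end{equation}
where the parameters $\phi_{kj}$ are arbitrary subject to
\begin{equation}\label{phi}
\gamma_k\phi_{kj}>\psi(x_k,d_{k-j})+\|JF(x_k)\|\,\|d_{k-j}\|.
\end{equation}
It satisfies $\psi(x_k,d_k)<0$ whenever $v_k\ne0$ \cite[Lemma 3.1]{CYZ}. We also allow $\beta_{kj}=0$, so steepest descent is included. The case $m=1$ serves only for comparison, and there we always take $\beta_{kj}=0$.

\medskip\noindent{\bf Algorithm 3.1: Max-type NMMG algorithm}

Step 0. Choose $x_0$, $N$, $\rho,\delta\in(0,1)$, $\tau>0$ and $M\in\{0,1,\dots,\infty\}$. Put $k=0$.

Step 1. Stop if $v_k=0$. Otherwise compute $d_k$ from (\ref{dir}) and (\ref{phi}).

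Step 2. Put $\alpha_k^0=\tau/\gamma_k$ and $C_k^i=\max_{0\le j\le\min\{k,M\}}F_i(x_{k-j})$.

Step 3. Let $j_k$ be the least $j\ge0$ for which $\alpha=\alpha_k^0\delta^j$ satisfies
\begin{equation}\label{arm}
F_i(x_k+\alpha d_k)\le C_k^i+\rho\alpha\psi(x_k,d_k),\qquad i\in\Xi_m.
\end{equation}

Step 4. Put $x_{k+1}=x_k+\alpha_k^0\delta^{j_k}d_k$, increase $k$ by one and go to Step 1.

\medskip\noindent{\bf Algorithm 3.2: Average-type NMMG algorithm}

Choose $\eta\in[0,1]$ instead of $M$, put $\tau=1$, and replace Step 2 by
\[
\alpha_k^0=-\frac{\psi(x_k,d_k)}{\|d_k\|^2},\qquad
C_k=\frac1{Q_k}\sum_{j=0}^k\eta^{j}F(x_{k-j}),\qquad Q_k=\sum_{j=0}^k\eta^j .
\]

\begin{remark}
These are the algorithms of \cite{PZY} with constant line search parameters, and with $M=\infty$ added. We follow \cite{CYZ,ZH} in correcting two misprints there, in the index of $d_{k-j}$ and in the update of $C_k$. In both algorithms $F(x_{k+1})\le C_{k+1}\le C_k\le F(x_0)$. In Algorithm 3.2,
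\begin{equation}\label{theta}
C_{k+1}=\theta_kC_k+(1-\theta_k)F(x_{k+1}),
\end{equation}
where $\theta_k=\eta Q_k/Q_{k+1}\le\eta$ and $\theta_k\to\eta$. For $M=\infty$ we have $C_k=F(x_0)$, which is (\ref{theta}) with $\theta_k=1$.
\end{remark}

From now on $\bar x$ is a nondegenerate Pareto point, and the algorithms are assumed not to stop. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $F,\bar x,\tau,\delta,\rho$, and never on $M$, $\eta$, $N$, $\gamma_k$, $\phi_{kj}$ or the sequence.

Let $\ell\ge0$ be the least integer such that $2(1-\rho)I-\tau\delta^\ell H_i$ is positive definite for all $i$. Put
\[
\mathcal D=\{\tau,\tau\delta,\dots,\tau\delta^\ell\},\quad t_k=\tau\delta^{j_k},\quad y_k=Pv_k,\quad
\Delta_i(t,y)=-t\|y\|^2+\frac{t^2}2\langle H_iy,y\rangle .
\]
Step $k$ is \emph{full} if $j_k=0$, and it is a \emph{backtrack} otherwise. Objective $i$ \emph{rejects} at $k$ if $\alpha_k^0$ violates the $i$-th inequality in (\ref{arm}). A sequence \emph{settles in} $V$ if $x_k\in V$ for all $k\ge k_0$, for some $k_0$.

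\begin{lemma}\label{lloc}
For every small $\varepsilon>0$, all sufficiently small closed balls $V$ centred at $\bar x$ have the following properties, for both algorithms and all $M,\eta,N,\gamma_k,\phi_{kj}$.

(i) Let $\{x_k\}$ settle in $V$ and let $k\ge k_0+N$ (any $k\ge0$ if $k_0=0$). Then $t_k\in\mathcal D$ and
\begin{equation}\label{lin}
\|v_k-y_k\|+\|x_{k+1}-x_k-t_ky_k\|+\|y_{k+1}-(I-t_kH)y_k\|\le\varepsilon\|y_k\|.
\end{equation}
For $\alpha=\alpha_k^0\delta^j$ and $t=\tau\delta^j$ with $0\le j\le\ell$, and for all $i$,
\begin{equation}\label{val}
\big|F_i(x_k+\alpha d_k)-F_i(x_k)-\Delta_i(t,y_k)\big|+\big|\alpha\psi(x_k,d_k)+t\|y_k\|^2\big|\le\varepsilon\|y_k\|^2 .
\end{equation}

(ii) There is a neighbourhood $V'$ of $\bar x$ such that $x_0\in V'$ implies $x_k\in V$ for all $k$.
\end{lemma}

\begin{proof}
Here $o(1)$ denotes a quantity that tends to zero with the radius of $V$, uniformly in everything else. Write
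\[
d_k=\gamma_k(v_k+w_k),\qquad w_k=\sum_jb_{kj}u_{k-j},\qquad u_l=d_l/\|d_l\|,\qquad b_{kj}\ge0 .
\]
If $m=1$, all $b_{kj}$ vanish. If $m\ge2$, then $JF(\bar x)\ne0$, and for $x_k\in V$ relations (\ref{psi}), (\ref{dir}) and (\ref{phi}) give
\begin{equation}\label{mem}
\sum_jb_{kj}\le\frac{\|v_k\|^2}{\|JF(x_k)\|-\|v_k\|}\le K\|v_k\|^2 .
\end{equation}
By Proposition \ref{pnd}(i), $u_l$ is therefore within $o(1)$ of $T$ for all $l\ge k_0$. For $k$ as in (i) it follows that $JF(x_k)u_{k-j}=o(1)$. Using (\ref{mem}) again, we get
\[
d_k=\gamma_k\big(y_k+o(1)\|y_k\|\big),\qquad
\langle\nabla F_i(x_k),d_k\rangle=-\gamma_k(1+o(1))\|y_k\|^2\quad(i\in\Xi_m).
\]
Thus $\alpha_k^0\gamma_k=\tau+o(1)$ in both algorithms, and Taylor's formula gives (\ref{val}). Since $C_k\ge F(x_k)$, the definition of $\ell$ shows that (\ref{arm}) holds for $j=\ell$. Hence $t_k\in\mathcal D$, and (\ref{lin}) follows from Proposition \ref{pnd}(i).

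For (ii), fix a closed ball $V_0$ about $\bar x$ in which only $\bar x$ satisfies $F(x)\le F(\bar x)$. By (\ref{psi}) and (\ref{mem}), a step from $x_k\in V$ has length at most $K\|v_k\|$, so it ends in $V_0$ if $V$ is small. By compactness, $\{x\in V_0:F(x)\le F(x_0)\}\subset V$ for $x_0$ close to $\bar x$. Since $F(x_k)\le F(x_0)$, induction finishes the proof.
\end{proof}

Below, $\varepsilon$ and $V$ are taken sufficiently small, and indices are in the range of Lemma \ref{lloc}(i). If $x_k\to\bar x$, then $\varepsilon$ can be replaced by a sequence tending to zero. We measure the rate by
\[
R=\limsup_{k\to\infty}\|v_k\|^{1/k}.
\]
If $\{x_k\}$ settles in $V$ and $R<1$, then it converges to a Pareto critical point $x^*$ and $R=\limsup\|x_k-x^*\|^{1/k}$. This follows from (\ref{lin}) and the Lipschitz continuity of $v$ on $V$.

Two relations will be used repeatedly. First, by (\ref{val}), if objective $i$ rejects at $k$ then
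\begin{equation}\label{rej}
0\le C_k^i-F_i(x_k)\le\Delta_i(\tau,y_k)+(\rho\tau+\varepsilon)\|y_k\|^2\le K\|y_k\|^2 .
\end{equation}
Second, with $W(y)=\frac12\langle H^{-1}y,y\rangle$, expanding the square gives
\begin{equation}\label{drift}
\Delta_i(t,y)=W((I-tH)y)-W(y)+\frac{t^2}2\langle(H_i-H)y,y\rangle .
\end{equation}
The last term is the drift described in the introduction.

\section{Linear convergence of (NMMG) algorithms}

An eigenvalue $\mu$ of $H$ is \emph{unstable} if $\tau\mu>2$. Let $U$ be the sum of the unstable eigenspaces and $S$ its orthogonal complement in $T$, and write $y=y^U+y^S$.

A nonzero subspace $Z\subset T$ is \emph{imbalanced} if, for every $i$, the form $\langle(H_i-H)y,y\rangle$ is positive definite or negative definite on $Z$. We call objective $i$ \emph{stiff} in the first case and \emph{soft} in the second. Both kinds occur, because $\sum_i\lambda_i(H_i-H)=0$. For $m=2$ the condition says that $H_1-H_2$ is definite on $Z$.

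For a probability vector $p=(p_t)_{t\in\mathcal D}$, put
\[
\chi_p(\mu)=\sum_{t\in\mathcal D}p_t\log|1-t\mu|,
\]
and let $U_p$ be the sum of the eigenspaces with $\chi_p(\mu)=0$. These are the directions that neither grow nor decay when the steps are used with frequencies $p$. We use the following assumptions.

\medskip
\noindent{\bf (A1)} No eigenvalue $\mu$ of $H$ satisfies $\tau\mu=2$, or $t\mu=1$ with $t\in\mathcal D$.

\noindent{\bf (A2)} Every nonzero $U_p$ is imbalanced.

\noindent{\bf (A3)} $U$ is nonzero and imbalanced.

\noindent{\bf (A4)} $\tau\langle H_iy,y\rangle<2(1-\rho)\|y\|^2$ for all $i$ and all nonzero $y\in S$.

\begin{remark}\label{rgen}
Under (A1), each $I-tH$ with $t\in\mathcal D$ is invertible and strictly contracts $S$, while $I-\tau H$ strictly expands $U$. Hence $U_p\subset U$, and (A3) implies (A2). Assumption (A4) says that in the stable directions the full step passes the monotone Armijo test. It is void if $S=\{0\}$.

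If $\ell=1$, put for each unstable $\mu$
\[
B(\mu)=\log\frac{\tau\mu-1}{|1-\tau\delta\mu|}>0,\qquad
\omega(\mu)=\frac{-\log|1-\tau\delta\mu|}{B(\mu)}\in(0,1).
\]
Then $\chi_p(\mu)=B(\mu)(p_\tau-\omega(\mu))$. The function $\omega$ is piecewise analytic and nowhere locally constant. So, for almost every $H$, each nonzero $U_p$ is spanned by one eigenvector $u$. The same is true for any $\ell$ if $\dim U=1$. In these two regimes (A2) only asks that $\langle(H_i-H)u,u\rangle\ne0$ for all $i$. Thus, for $m\ge2$ and fixed weights, \emph{(A1) and (A2) hold for almost all $(H_1,\dots,H_m)$ with $\ell=1$ or $\dim U=1$.}
\end{remark}

We begin with Algorithm 3.1 and $M<\infty$, and first treat the case $\varepsilon=0$. A \emph{model orbit} is a sequence $(y_k,t_k)_{k\ge0}$ in $(T\setminus\{0\})\times\mathcal D$ with $y_{k+1}=(I-t_kH)y_k$ such that the numbers
\[
f_k^i=\sum_{j<k}\Delta_i(t_j,y_j),\qquad \hat f_k^i=\max_{k-M\le j\le k}f_j^i
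\]
satisfy the following for $k\ge M$:

(a) $f_{k+1}^i\le\hat f_k^i$ for all $i$;

(b) if $t_k<\tau$, then $\hat f_k^i-f_k^i\le\Delta_i(\tau,y_k)+\rho\tau\|y_k\|^2$ for some $i$.

\begin{lemma}\label{lmod}
Assume (A1). Every model orbit is bounded. If $Z\subset U$ is imbalanced, there is $r<1$, independent of $M$, such that every model orbit in $Z$ satisfies $\limsup\|y_k\|^{1/k}\le r$. One value of $r$ serves for all small perturbations of the data $Z\subset U$, $H_i$, $\lambda_i$.
\end{lemma}

\begin{proof}
By (a), $\hat f_k^i$ is nonincreasing. By (\ref{drift}), $W(y_k)-W(y_0)=\sum_i\lambda_if_k^i\le\sum_i\lambda_i\hat f_M^i$. So the orbit is bounded.

Now let the orbit lie in $Z$, and put $\Phi_k^i=f_k^i-W(y_k)$. By (\ref{drift}), $\Phi_{k+1}^i-\Phi_k^i$ is at least $c\|y_k\|^2$ for stiff $i$ and at most $-c\|y_k\|^2$ for soft $i$. For $k\ge M$ define
\[
E_k^i=\hat f_k^i-\Phi_k^i=\max_{k-M\le j\le k}\big(W(y_j)+\Phi_j^i-\Phi_k^i\big),\qquad E_k=\min_{i\text{ stiff}}E_k^i .
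\]
Then
\begin{equation}\label{dec}
E_k\ge c\|y_k\|^2,\qquad E_{k+1}\le E_k-c\|y_k\|^2 .
\end{equation}
It suffices to prove $E_k\le K\|y_k\|^2$ for $k\ge2M$, since (\ref{dec}) then gives $E_{k+1}\le(1-c)E_k$.

Put $\Sigma_k=\sum_{j=k-M}^k\|y_j\|^2$. For stiff $i$, the formula for $E_k^i$ gives $E_k^i\le K\Sigma_k$. For soft $i$, its terms $j=k-M$ and $j=k$ give $E_k^i\ge c\Sigma_k$. Hence $E_k\le KE_k^i$ for every $i$. By (b), $E_j\le K\|y_j\|^2$ at each backtrack $j\ge M$.

Suppose that $[k-M,k]$ contains a backtrack, and let $j$ be the last one. Since $I-t_jH$ is invertible and $I-\tau H$ expands $U$, we have
\[
E_k\le E_j\le K\|y_j\|^2\le K\|y_k\|^2 .
\]
If there is no such backtrack, then $\|y_j\|$ grows geometrically on $[k-M,k]$, and $E_k\le K\Sigma_k\le K\|y_k\|^2$. The constants depend only on bounds for the norms, definiteness, invertibility and expansion just used, so they persist under small perturbations.
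\end{proof}

\begin{theorem}\label{tmax}
Assume (A1) and (A2). There are a ball $V$ about $\bar x$ and a number $r<1$ with the following property. For every $M<\infty$, every sequence generated by Algorithm 3.1 that settles in $V$ converges to a strict local Pareto optimum, and $R\le r$. In particular, this holds if $x_k\to\bar x$ or if $x_0$ is close enough to $\bar x$.
\end{theorem}

\begin{proof}
\emph{Convergence.} For large $k$ choose $l\in[k,k+M]$ with $C_{k+M+1}^1=F_1(x_{l+1})$. By (\ref{arm}), (\ref{lin}) and (\ref{val}),
\[
c\|y_l\|^2\le C_k^1-C_{k+M+1}^1,\qquad \|y_{k+M}\|\le K^M\|y_l\| .
\]
The sequence $C_k$ is nonincreasing and bounded, so $y_k\to0$. Hence $x_{k+1}-x_k\to0$ and $C_k-F(x_k)\to0$. The cluster points of $\{x_k\}$ thus form a connected set of Pareto critical points on which $F$ is constant. By Proposition \ref{pnd}, each is a strict local Pareto optimum, so it is isolated in this set. Therefore $x_k$ converges to a nondegenerate Pareto point $x^*\in V$.

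\emph{Passage to a model orbit.} Denote the data at $x^*$ by $T^*,H_i^*,H^*$, and redefine $y_k$ as the projection of $v_k$ onto $T^*$. For small $V$, (A1) holds for $H^*$ and the same set $\mathcal D$. We apply Lemma \ref{lloc} at $x^*$, with errors tending to zero.

Let $\mathbb S$ be the unit sphere of $T^*$ and let $\sigma$ be the shift on $X=(\mathbb S\times\mathcal D)^{\mathbb N}$. After dropping finitely many terms, $z=(y_k/\|y_k\|,t_k)_{k\ge0}$ belongs to $X$. The function
\[
h_0\big((u_k,t_k)_{k\ge0}\big)=\log\|(I-t_0H^*)u_0\|
\]
is continuous on $X$. By (\ref{lin}), $\log\|y_{k+1}\|-\log\|y_k\|=h_0(\sigma^kz)+o(1)$. So the upper limit of the averages of $h_0$ along $\{\sigma^kz\}$ is $\log R$.

Suppose that $\sigma^{k_j}z$ converges, with $k_j\to\infty$. Then, for each fixed $k$, the vectors $y_{k_j+k}/\|y_{k_j}\|$ converge, and their limits obey the exact linear recursion. By (\ref{val}), the quotients $(F_i(x_{k_j+k})-F_i(x_{k_j}))/\|y_{k_j}\|^2$ converge to the corresponding $f_k^i$. Since $M$ is finite, (\ref{arm}) and (\ref{rej}) give (a) and (b) in the limit. Thus each cluster point of $\{\sigma^kz\}$ is the normalization of a model orbit at $x^*$.

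Apply Proposition \ref{perg} to $h_0$ and the indicators of $\{t_0=t\}$, $t\in\mathcal D$. We obtain a model orbit $(\hat y_k,\hat t_k)$ whose steps have limiting frequencies $p$, whose direction $\hat y_k/\|\hat y_k\|$ tends to $\hat y_0/\|\hat y_0\|$ along a subsequence, and for which
\[
\log R\le\chi:=\lim_{k\to\infty}\frac1k\log\|\hat y_k\|\le0 .
\]
The last inequality holds because model orbits are bounded.

\emph{A uniform bound for $\chi$.} Let $\Lambda^*$ be the set of eigenvalues $\mu$ of $H^*$ for which the eigencomponent $\hat y_0^\mu$ is nonzero. For such $\mu$ we have $k^{-1}\log\|\hat y_k^\mu\|\to\chi_p(\mu)$, and $\|\hat y_k^\mu\|/\|\hat y_k\|$ has a positive limit along a subsequence. Hence $\chi_p(\mu)=\chi$ for all $\mu\in\Lambda^*$. Let $\Lambda$ consist of the eigenvalues of $H$ nearest to the elements of $\Lambda^*$, and put
\[
\kappa_\Lambda=\min_{p'}\max_{\mu\in\Lambda}|\chi_{p'}(\mu)| ,
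\]
where $p'$ runs over the probability vectors on $\mathcal D$.

If $\kappa_\Lambda>0$, then $\chi\le-\kappa_\Lambda/2$ for small $V$. If $\kappa_\Lambda=0$, the sum of the eigenspaces belonging to $\Lambda$ lies in some $U_{p'}$, so it is an imbalanced subspace of $U$. The model orbit lies in the corresponding spectral subspace of $H^*$, which is a small perturbation of it. Lemma \ref{lmod} then bounds $\chi$ by a negative number that depends only on $\Lambda$ and the data at $\bar x$. There are finitely many sets $\Lambda$, and the theorem follows.
\end{proof}

For Algorithm 3.2 and for $M=\infty$, the reference value depends on the whole past, so this limiting argument is not available. We work directly with the iterates, using two lemmas.

\begin{lemma}\label{lcone}
Assume (A1) and (A4). There is $A>1$ with the following property. Let $j\le k$, and suppose that either $j$ is a backtrack or $\|y_j^S\|\le\|y_j^U\|$. If all steps strictly between $j$ and $k$ are full, then
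\[
\|y_l\|\le KA^{l-k}\|y_k^U\|\qquad(j\le l\le k).
\]
\end{lemma}

\begin{proof}
By (A4), each form $\Delta_i(\tau,y)+\rho\tau\|y\|^2$ is negative definite on $S$. So (\ref{rej}) implies $\|y_j^U\|\ge c\|y_j\|$ at a backtrack, for small $\varepsilon$. In the other case this inequality is obvious. By (A1) and (\ref{lin}), $\|y_{j+1}^U\|\ge c\|y_j\|$ and $\|y_{j+1}\|\le K\|y_j\|$. Thus $y_{j+1}$ lies in a cone $\|y^S\|\le K_1\|y^U\|$, where $K_1\ge1$ does not depend on $\varepsilon$. The map $I-\tau H$ strictly contracts $S$ and strictly expands $U$. So, for small $\varepsilon$, a full step preserves this cone and multiplies $\|y^U\|$ by at least some $A>1$.
\end{proof}

\begin{lemma}\label{ldrift}
Assume (A1) and (A3). There is $\Gamma>0$ with the following property. Put $W_i(y)=W(y)+\Gamma\|y^S\|^2$ if $i$ is stiff on $U$, and $W_i(y)=W(y)-\Gamma\|y^S\|^2$ if $i$ is soft. Then $\Phi_k^i=F_i(x_k)-W_i(y_k)$ satisfies
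\[
\Phi_{k+1}^i-\Phi_k^i\ge c\|y_k\|^2\quad(i\text{ stiff}),\qquad
\Phi_{k+1}^i-\Phi_k^i\le-c\|y_k\|^2\quad(i\text{ soft}).
\]
\end{lemma}

\begin{proof}
By (\ref{lin}), (\ref{val}) and (\ref{drift}), the increment equals
\[
\frac{t_k^2}2\langle(H_i-H)y_k,y_k\rangle\pm\Gamma\big(\|y_k^S\|^2-\|(I-t_kH)y_k^S\|^2\big)
\]
up to an error of at most $K(1+\Gamma)\varepsilon\|y_k\|^2$, with the plus sign for stiff $i$. The first term is definite on $U$, with the same sign. The bracket is at least $c\|y_k^S\|^2$. So the whole form is definite on $T$ for large $\Gamma$. Fix such a $\Gamma$ and then take $\varepsilon$ small.
\end{proof}

In the next two proofs we put
\[
E_k^i=C_k^i-\Phi_k^i\ge W_i(y_k),\qquad E_k=\min_{i\text{ stiff}}E_k^i .
\]
Since $C_k$ is nonincreasing, (\ref{dec}) holds again. By (\ref{rej}),
\begin{equation}\label{rejE}
E_k^i\le K\|y_k\|^2\qquad\text{whenever objective $i$ rejects at $k$.}
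\end{equation}

\begin{theorem}\label{tave}
Assume (A1), (A3) and (A4). There are a ball $V$ about $\bar x$ and a number $r<1$ with the following property. Let $\{x_k\}$ be generated by Algorithm 3.2 with any $\eta\in[0,1]$, or by Algorithm 3.1 with $M=\infty$. If it settles in $V$, in particular if $x_0$ is close enough to $\bar x$, then it converges to a strict local Pareto optimum, and $R\le r$.
\end{theorem}

\begin{proof}
By Proposition \ref{pnd}, it suffices to bound $R$. Suppose first that there are finitely many backtracks. Since $y_k$ is bounded, Lemma \ref{lcone} shows that $\|y_k^U\|<\|y_k^S\|$ for large $k$. Then (\ref{lin}) gives $\|y_{k+1}^S\|\le(1-c)\|y_k^S\|$, and we are done.

Assume now that there are infinitely many backtracks. We treat $M=\infty$ as $\eta=\theta_k=1$. By (\ref{theta}),
\begin{equation}\label{rec}
E_{k+1}^i=\theta_k\big(E_k^i-(\Phi_{k+1}^i-\Phi_k^i)\big)+(1-\theta_k)W_i(y_{k+1}).
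\end{equation}
Here $|W_i(y_{k+1})|\le K\|y_k\|^2$. By Lemma \ref{ldrift}, there is thus a constant $\eta_0\in(0,1)$ such that $\theta_k\ge\eta_0$ implies
\begin{equation}\label{two}
E_{k+1}\le\theta_kE_k,\qquad E_{k+1}^i\ge\theta_k\big(E_k^i+c\|y_k\|^2\big)\quad(i\text{ soft}).
\end{equation}

Case 1: $\eta\le\eta_0$. By (\ref{rec}) and (\ref{dec}),
\[
E_{k+1}\le\eta_0E_k+K\|y_k\|^2\le\eta_0E_k+K(E_k-E_{k+1}).
\]
Hence $E_{k+1}\le\frac{\eta_0+K}{1+K}E_k$, and (\ref{dec}) bounds $R$.

Case 2: $\eta>\eta_0$, and some soft $i$ has $E_k^i\le0$ for all large $k$. From (\ref{two}) and $E_k^i\ge W_i(y_k)$ we get, for large $k$,
\[
c\|y_k\|^2\le|E_k^i|\le K\|y_k\|^2,\qquad |E_{k+1}^i|\le|E_k^i|-c\|y_k\|^2 .
\]
So $|E_k^i|$ decreases by a fixed factor at each step, which bounds $R$.

Case 3: $\eta>\eta_0$, and Case 2 does not occur. By (\ref{two}), a soft $E_k^i$ that is positive for one large $k$ stays positive. So for each soft $i$ and all large $k$,
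\[
\frac{E_{k+1}^i}{E_{k+1}}\ge\frac{E_k^i+c\|y_k\|^2}{E_k}\ge\frac{E_k^i}{E_k}>0 .
\]
By (\ref{rejE}), this ratio is multiplied by at least $1+c$ whenever $i$ rejects. Hence a soft objective either rejects finitely often or eventually satisfies $E_k^i\ge E_k$. A stiff objective always satisfies $E_k^i\ge E_k$. Therefore $E_j\le K\|y_j\|^2$ at every sufficiently late backtrack $j$. For large $k$, let $j\le k$ be the last backtrack. Lemma \ref{lcone} gives
\begin{equation}\label{comp}
E_k\le E_j\le K\|y_j\|^2\le K\|y_k\|^2 .
\end{equation}
With (\ref{dec}) this yields $E_{k+1}\le(1-c)E_k$, and the proof is complete.
\end{proof}

The next theorem shows how the window affects the limit.

\begin{theorem}\label{tsel}
Assume (A1), (A3) and (A4). There are $\kappa>0$, $r\in(0,1)$ and a neighbourhood $V'$ of $\bar x$ with the following property. Let $x_0\in V'$ satisfy $\|y_0^S\|\le\kappa\|y_0^U\|$, and let $x^*$ be the limit of Algorithm 3.1 with window $M\le\infty$. Then
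\begin{align*}
0\le F_i(x_0)-F_i(x^*)&\le Kr^M\|v_0\|^2&&\text{for some stiff }i,\\
F_i(x_0)-F_i(x^*)&\ge c\|v_0\|^2&&\text{for every soft }i,
\end{align*}
where $r^\infty=0$. In particular, if $m=2$, $F_1$ is stiff and $M=\infty$, then $F_1(x^*)=F_1(x_0)$, and $x^*$ is a strict local solution of
\[
\min F_2(x)\quad\text{s.t.}\quad F_1(x)\le F_1(x_0).
\]
\end{theorem}

\begin{proof}
Take $V'$ from Lemma \ref{lloc}(ii), so that all estimates hold from $k=0$. The limit exists by Theorems \ref{tmax} and \ref{tave}, and $F_i(x^*)=\lim\Phi_k^i$. Choose $\kappa\le1$ so small that $W_i(y_0)\ge c\|y_0\|^2$ for all $i$. For soft $i$, Lemma \ref{ldrift} gives $F_i(x^*)\le\Phi_0^i=F_i(x_0)-W_i(y_0)$. This is the second estimate.

For $k\le M$ we have $C_k=F(x_0)$. Hence, for soft $i$,
\[
E_k^i\ge E_0^i=W_i(y_0)\ge cE_0\ge cE_k .
\]
By (\ref{rejE}), $E_j\le K\|y_j\|^2$ at every backtrack $j\le M$. This also holds at $j=0$. So (\ref{comp}) holds for all $k\le M$, with $j$ the last backtrack not exceeding $k$, or $j=0$ if there is none. By (\ref{dec}), $E_k\le r^kE_0$ for $k\le M$, with a constant $r<1$. For a stiff $i$ attaining the minimum in $E_k$,
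\[
F_i(x_0)\ge F_i(x^*)\ge\Phi_k^i=F_i(x_0)-E_k .
\]
Take $k=M$, or let $k\to\infty$ if $M=\infty$. The last assertion holds because $x^*$ is a strict local Pareto optimum.
\end{proof}

\begin{remark}
The two rules differ here. In Algorithm 3.2 we have $F(x^*)\le C_1\le\frac12(F(x_0)+F(x_1))$. So, for $x_0$ near $\bar x$, every objective gains at least $c\|v_0\|^2$, whatever $\eta$ is.
\end{remark}

Finally we show that the imbalance cannot be omitted. By Lemma \ref{lcone}, under (A1) and (A4) a sequence that settles in $V$ has infinitely many backtracks as soon as $\|y_k^S\|\le\|y_k^U\|$ for one $k$ in the range of Lemma \ref{lloc}. This is always so if $S=\{0\}$. For $\ell=1$ and unstable $\mu$, we use $B(\mu)$ and $\omega(\mu)$ from Remark \ref{rgen} and put
\[
\xi(\mu)=\frac1{2B(\mu)}\log\Big(1+\frac{2\rho\tau\mu}{(\tau\mu-1)^2}\Big).
\]

\begin{theorem}\label{teq}
Assume (A1), (A4) and $H_1=\dots=H_m$; the case $m=1$ is included. Let $\{x_k\}$ converge to $\bar x$ with infinitely many backtracks.

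(i) For Algorithm 3.1 with $1\le M<\infty$ we have $R\ge c^{1/M}$. For Algorithm 3.2 we have $R\ge\sqrt\eta$. If $M=\infty$ or $\eta=1$, then $R=1$.

(ii) Suppose also that $\ell=1$, that distinct unstable eigenvalues have distinct values of $\omega$, and that $q\omega(\mu)-\xi(\mu)\notin\mathbb Z$ for all integers $q\ge1$ and all unstable $\mu$. There is $M_0$, independent of the sequence, such that for $M_0\le M<\infty$ Algorithm 3.1 satisfies
\begin{equation}\label{exact}
\log R=-B(\mu)\Big(\omega(\mu)-\max_{1\le q\le M+1}\frac{\lfloor q\omega(\mu)-\xi(\mu)\rfloor}{q}\Big)
\end{equation}
for some unstable eigenvalue $\mu$. The maximum is the limiting frequency of full steps.
\end{theorem}

\begin{proof}
(i) Put $\Phi_k^i=F_i(x_k)-W(y_k)$, $E_k^i=C_k^i-\Phi_k^i$ and $E_k=\min_{i\in\Xi_m}E_k^i$. By (\ref{drift}), $\Phi_{k+1}^i-\Phi_k^i=o(\|y_k\|^2)$. So $E_{k+1}\le E_k+o(\|y_k\|^2)$. For large $k$, let $j\le k$ be the last backtrack. By (\ref{rej}) and Lemma \ref{lcone},
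\begin{equation}\label{asy}
c\|y_k\|^2\le E_k\le E_j+\sum_{l=j}^{k-1}\|y_l\|^2\le K\|y_k^U\|^2 .
\end{equation}
Identity (\ref{rec}), with $W_i=W$, gives $E_{k+1}\ge\theta_k(1-o(1))E_k$. This proves the claims for Algorithm 3.2 and for $M=\infty$. If $M<\infty$, then $C_{k+M}\ge F(x_k)$ gives $E_{k+M}\ge W(y_k)-o(\|y_k\|^2)$. Hence
\begin{equation}\label{low}
\|y_{k+M}\|\ge c_1\|y_k\|\qquad\text{for large }k,
\end{equation}
with $c_1\in(0,1)$ independent of $M$ and of the sequence.

(ii) We first show that one eigencomponent dominates. By (\ref{asy}), there is an unstable $\mu$ with $\|y_k^\mu\|/\|y_k\|\not\to0$. Among these choose the one with the smallest $\omega(\mu)$, and write $B,\omega,\xi$ for its constants. The unstable components with a smaller value of $\omega$ are $o(\|y_k\|)$.

Let $\kappa\in(0,\frac12)$, let $L$ be a multiple of $M$, and let $k$ be large with $\|y_k^\mu\|\ge\kappa\|y_k\|$. By (\ref{low}), (\ref{asy}) and $E_{k+L}\le E_k+o(\|y_k\|^2)$,
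\[
c_1^{L/M}\|y_k\|\le\|y_{k+L}\|\le K\|y_k\| .
\]
Suppose that $s$ of the steps $k,\dots,k+L-1$ are full. For each unstable $\nu$,
\[
\|y_{k+L}^\nu\|=e^{B(\nu)(s-\omega(\nu)L)}\|y_k^\nu\|+o(\|y_k\|).
\]
Taking $\nu=\mu$ gives $s\le\omega L+K_\kappa$, where $K_\kappa$ denotes a constant that may depend on $\kappa$ but not on $L$. Consequently, if $\nu$ is stable or $\omega(\nu)>\omega$, then
\[
\frac{\|y_{k+L}^\nu\|}{\|y_{k+L}\|}\le K_\kappa\big(e^{-g}c_1^{-1/M}\big)^L+o(1),
\]
where $g>0$ depends only on the spectrum, $\tau$ and $\delta$. Choose $M_0$ with $e^{-g}c_1^{-1/M_0}<1$. Then, for each $\zeta\in(0,\frac12)$, there is $L$ such that for large $k$
\begin{equation}\label{imp}
\|y_k^\mu\|\ge\kappa\|y_k\|\quad\Longrightarrow\quad\|y_{k+L}-y_{k+L}^\mu\|\le\zeta\|y_{k+L}\| .
\end{equation}
For some $\kappa$ the premise holds infinitely often. By (\ref{imp}) it then holds along an arithmetic progression. By (A1) and (\ref{lin}), it follows that $\liminf\|y_k^\mu\|/\|y_k\|>0$. Applying (\ref{imp}) with a smaller $\kappa$ and arbitrary $\zeta$, we obtain $y_k=y_k^\mu+o(\|y_k\|)$.

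Let $s_k$ be the number of full steps among the first $k$. For each fixed $j$ we now have
\begin{equation}\label{logy}
\log\|y_k\|-\log\|y_{k-j}\|=B(s_k-s_{k-j}-j\omega)+o(1).
\end{equation}
By (\ref{val}) and (\ref{drift}), the test for the full step takes the form
\[
\big((\tau\mu-1)^2+2\rho\tau\mu+o(1)\big)\|y_k\|^2\le\max_{0\le j\le M}\|y_{k-j}\|^2 .
\]
Here $(\tau\mu-1)^2+2\rho\tau\mu=e^{2B(1-\omega+\xi)}$. Ties are excluded by assumption. So, for large $k$, step $k$ is full if and only if
\begin{equation}\label{rule}
s_k+1-s_{k+1-q}\le\lfloor q\omega-\xi\rfloor\qquad\text{for some }q\in\{1,\dots,M+1\}.
\end{equation}

Let $p$ be the maximum in (\ref{exact}), attained at $q^*$. After enlarging $M_0$ we have $0\le p<1$. Put $D_k=s_k-pk$. At a full step, (\ref{rule}) gives
\[
D_k\le D_{k+1}\le D_{k+1-q}\qquad\text{for some }q\le M+1 .
\]
At a backtrack the inequality in (\ref{rule}) fails for $q^*$. Both its sides are integers, so
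\[
D_{k+1-q^*}\le D_{k+1}\le D_k .
\]
In either case $D_{k+1}$ lies between two of the preceding $M+1$ values. Hence $D_k$ is bounded and $s_k/k\to p$. Summing (\ref{logy}) with $j=1$ proves (\ref{exact}).
\end{proof}

\begin{remark}
For fixed $M$ and small $\rho$, the maximum in (\ref{exact}) is the largest fraction below $\omega(\mu)$ with denominator at most $M+1$. If $\omega(\mu)$ is badly approximable, then $1-R$ is of order $M^{-2}$ in this regime.
\end{remark}

\begin{example}
Let $\tau=1$, $\delta=\frac12$, $\rho<\frac14$ and $0\le a<3$. On $\mathbb R^2$ consider the strongly convex functions
\[
F_1(u,w)=\tfrac12(u-1)^2+\tfrac{3+a}2w^2,\qquad F_2(u,w)=\tfrac12(u+1)^2+\tfrac{3-a}2w^2 .
\]
At $\bar x=0$, the space $T=U$ is the $w$-axis, $H_1=3+a$, $H_2=3-a$ and $H=3$.

For $a=0$, start on the $w$-axis. The iterates stay there, $B=\log4$, $\omega=\frac12$ and $0<\xi<\frac12$. Formula (\ref{exact}) gives $R=2^{-1/(M+1)}$ for large even $M$, and there is no linear convergence for $\eta=1$ or $M=\infty$.

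For any fixed $a>0$, however small, (A1)--(A4) hold. All runs starting near $0$ converge with one bound $R\le r<1$, for every $M\le\infty$ and every $\eta\le1$. For $M=\infty$ the limit has exactly the initial value of $F_1$.
\end{example}

\section{Conclusion}

We studied how the memory of the line search affects the two NMMG algorithms when the trial step is unstable. With equal curvatures, a long memory slows convergence and an infinite memory destroys the linear rate. With imbalanced curvatures, the linear rate is uniform in the memory, and a long max-type window costs a stiff objective almost all of its gain. The results also cover nonmonotone multiobjective steepest descent.

The analysis is local, it concerns constant line search parameters, and the constant $r$ has not been optimized. We do not know whether (A3) can be weakened to (A2) in Theorem \ref{tave}, or whether (A4) is needed there.

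\begin{thebibliography}{99}
\bibitem{ALL} S. Arora, Z. Li, K. Lyu, Theoretical analysis of auto rate-tuning by batch normalization, ICLR, 2019.
\bibitem{CTY} J. Chen, L. Tang, X. Yang, A Barzilai--Borwein descent method for multiobjective optimization problems, European J. Oper. Res. 311 (2023), 196--209.
\bibitem{CYZ} W. Chen, X. Yang, Y. Zhao, Memory gradient method for multiobjective optimization, arXiv:2206.00496.
\bibitem{Dai} Y.-H. Dai, On the nonmonotone line search, J. Optim. Theory Appl. 112 (2002), 315--330.
\bibitem{DNL} A. Damian, E. Nichani, J. D. Lee, Self-stabilization: the implicit bias of gradient descent at the edge of stability, ICLR, 2023.
\bibitem{FS} J. Fliege, B. F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479--494.
\bibitem{GFB} L. Galli, C. Fox, W. Bartolomaeus, M. Schmidt, H. Rauhut, Flatland: the adventures of gradient descent with large step sizes, arXiv:2606.06722.
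\bibitem{GLL} L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986), 707--716.
\bibitem{Jen} O. Jenkinson, Ergodic optimization, Discrete Contin. Dyn. Syst. 15 (2006), 197--224.
\bibitem{LP} L. R. Lucambio P\'erez, L. F. Prudente, Nonlinear conjugate gradient methods for vector optimization, SIAM J. Optim. 28 (2018), 2690--2720.
\bibitem{MFY} K. Mita, E. H. Fukuda, N. Yamashita, Nonmonotone line searches for unconstrained multiobjective optimization problems, J. Global Optim. 75 (2019), 63--90.
\bibitem{NY} Y. Narushima, H. Yabe, Global convergence of a memory gradient method for unconstrained optimization, Comput. Optim. Appl. 35 (2006), 325--346.
\bibitem{PZY} J.-W. Peng, J.-W. Zhang, J.-C. Yao, Two nonmonotone multiobjective memory gradient algorithms, arXiv:2311.17702.
\bibitem{PG} M. E. Pinheiro, G. N. Grapiglia, Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints, arXiv:2411.09466.
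\bibitem{QTPQ} Y. Qian, T. Tao, S. Pan, H. Qi, GLL-type nonmonotone descent methods revisited under Kurdyka--{\L}ojasiewicz property, arXiv:2504.11385.
\bibitem{Wal} P. Walters, An Introduction to Ergodic Theory, Springer, 1982.
\bibitem{ZH} H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (2004), 1043--1056.
\bibitem{ZY} X. Zhao, J.-C. Yao, Linear convergence of a nonmonotone projected gradient method for multiobjective optimization, J. Global Optim. 82 (2022), 577--594.
\end{thebibliography}

\end{document}
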